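# Leader-follower synchronization of in-domain coupled heat equations over unknown time-varying graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ heat equations with reaction coefficient $\alpha>0$, coupled in the domain through an undirected weighted graph. The graph is unknown and time-varying, with algebraic connectivity at least $d$. Only $s\le N-2$ followers have a boundary actuator and measure their error with respect to the leader. Controllers may depend on $N,s,\alpha,d$, and measurements are exact. We show that finite-dimensional linear time-invariant controllers can stabilize all such networks only if $\alpha\le c(d)\,s/N$. Periodic boundary pulses at one follower synchronize all of them whenever $\alpha<d$, which is optimal. If only the first $m$ cosine modes are measured and $\alpha<\pi^2$, the threshold for fixed $s$ and large $N$ is exactly $md/(m+1)$. Below it, a linear periodic controller exists for every $N$. Above it, every well-posed causal controller fails once $N$ is large.

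## I. Introduction

### A. Background and contributions

Steering a network by acting on a few of its agents is a basic problem of cooperative control, known as pinning [1]. Under proportional feedback, the tolerable instability of the agents is set by the smallest eigenvalue of the grounded Laplacian. This eigenvalue can tend to zero as the network grows, even if the algebraic connectivity does not [2], [3]. Eigenvalues of this type also enter recent results for unstable agents on switching graphs [4].

For agents described by parabolic equations, boundary protocols acting on every agent are studied in [5], [6], [7]. Underactuated parabolic systems with a known coupling are stabilized in [8], [9]. Kabalan, Ferrante, Casadei, Cristofaro and Prieur [10] consider followers that are coupled in the domain, of which only $s$ out of $N$ feed the spatial mean of their error back to the boundary. They prove synchronization for $\alpha<s\pi^2/(4N)$ and sufficiently strong coupling.

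The boundary gain in [10] is computed from $\alpha$, $s$ and $N$ alone, without knowledge of the graph. The simulations there also show that, without boundary feedback, the followers agree with one another but not with the leader. This suggests a question. *If the coupling is strong enough to synchronize the followers among themselves, can one follower that knows nothing else about the graph bring them all to the leader, and how much of its own profile must it measure?*

We answer this for time-varying undirected graphs with algebraic connectivity at least $d$. The followers synchronize among themselves on all these graphs exactly when $\alpha<d$. There are three contributions.

i) For each $\alpha<d$ and each $N$, one linear periodic controller at one follower works for all these graphs. If $\alpha<\pi^2$, it needs only $m$ cosine modes when $\alpha<md/(m+1)$ (Theorem 1).

ii) If $\alpha>md/(m+1)$, $s$ is fixed and $N$ is large, no well-posed causal controller based on these modes works, even a nonlinear and centralized one (Theorem 2). For the sensor of [10], the threshold is $\min\{d/2,\pi^2\}$.

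iii) For $s\le N-2$, the factor $s/N$ is unavoidable on this class of graphs for finite-dimensional linear time-invariant (LTI) controllers, whatever spatial averages they measure (Theorem 3).

For $m=1$, our controller is of the act-and-wait type [11] and is close to the single impulsive controller of Liu, Lu and Chen [12] for networks of integrators. It is classical that periodic control can improve robustness [13]. Limits valid for all feedback laws were studied by Xie and Guo [14]. The Gram matrix test in Lemma 1 is in the spirit of time-domain model validation [15], and Theorem 3 uses the conformal mapping argument for gain margins [16]. To our knowledge, the thresholds in i)–iii) are new.

Section II states the problem. Sections III and IV give sufficient and necessary conditions, respectively. Section V contains two examples, and Section VI lists open points.

### B. Preliminaries

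*1) Notation.* The vector $\mathbf 1_N$ has all entries equal to one, $b_1,\dots,b_N$ is the canonical basis of $\mathbb R^N$, and $\Pi=I-\mathbf 1_N\mathbf 1_N^T/N$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\mathbf L^2(0,1)$ norm or the spectral norm. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients. We set $\mu_n=n^2\pi^2$ and $\alpha_n=\alpha-\mu_n$ for $n\ge0$. Constants denoted by $C$ may change from line to line.

*2) Graph theory.* A Laplacian is a symmetric matrix with zero row sums and nonpositive off-diagonal entries. It is positive semidefinite, and its second smallest eigenvalue $\lambda_2$ is the algebraic connectivity. For $d>0$, let $\mathbb G(N,d)$ be the set of piecewise continuous $N\times N$ Laplacians $L(t)$, $t\ge0$, with $\lambda_2(L(t))\ge d$. Since $L(t)\succeq d\Pi$, the transition matrix $\Phi$ of $-L$ satisfies
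$$\|\Pi\Phi(t,\tau)\|\le e^{-d(t-\tau)},\qquad t\ge\tau. \tag{1}$$

## II. Problem statement

We use the parabolic network of [10] with unit diffusivity, and absorb the coupling gain into $L$. The errors $e_i=z_i-z_l$ between followers and leader obey
$$e_t=e_{xx}+\alpha e-L(t)e,\qquad e_x(0,t)=Bu(t),\qquad e_x(1,t)=0, \tag{2}$$
where $B=[b_1\ \cdots\ b_s]$. Throughout, $\alpha>0$ and $1\le s\le N-2$.

The modes $E_n(t)=\int_0^1e(x,t)\cos(n\pi x)\,dx$ satisfy
$$\dot E_n=(\alpha_nI-L(t))E_n-Bu,\qquad \|e\|^2=|E_0|^2+2\sum_{n\ge1}|E_n|^2. \tag{3}$$
For locally bounded $u$, (3) defines the mild solution of (2). We write $\bar E_n=\mathbf 1_N^TE_n/N$ for the network averages.

An *$m$-mode controller* is a causal map that assigns a locally bounded input $u$ to each continuous output
$$y=B^T[E_0\ \cdots\ E_{m-1}]\in\mathbb R^{s\times m}.$$
It may depend on $N,s,\alpha,d$, but not on $L$. We only require that it be well posed.

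**Assumption 1.** The loop formed by the controller and any system $y(t)=y^0(t)+\int_0^t\mathcal N(t,\tau)u(\tau)\,d\tau$, with $y^0$ and $\mathcal N$ continuous, has a unique solution on each bounded interval $[0,t_f]$.

This holds for globally Lipschitz dynamic controllers, for periodically sampled laws, and for causal laws acting with a positive delay. A controller *synchronizes* $\mathbb G(N,d)$ if $\|e(t)\|\to0$ for every $L\in\mathbb G(N,d)$ and every initial error.

**Remark 1.** For the complete graph $L=d\Pi$, the difference of the last two entries of $E_0$ is a multiple of $e^{(\alpha-d)t}$, whatever the input. Hence $\alpha<d$ is necessary for synchronization.

**Remark 2.** The law of [10] is $u=kB^TE_0$. It synchronizes $\mathbb G(N,d)$ for some $k$ if and only if
$$\alpha<\min\{\pi^2,\ sd/N\}. \tag{4}$$
Indeed, $L(t)\succeq d\Pi$ with equality allowed, so $E_0$ decays for all $L$ exactly when $\alpha<\lambda_{\min}(d\Pi+kBB^T)$. As $k\to\infty$, this eigenvalue increases to $sd/N$, the smallest eigenvalue of $d\Pi$ with its first $s$ rows and columns deleted. The other modes then decay if $\alpha<\pi^2$. This last condition is necessary because $e^{\alpha_1t}\cos(\pi x)\mathbf 1_N$ is a solution.

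## III. Sufficient conditions for synchronization

We act on follower 1 by short pulses. Its state differs from the network average mainly because of the latest pulses, whose spreading depends on the unknown graph. By (3), however, the graph acts in the same way on every mode. A combination of $m$ modes can therefore cancel the last $m-1$ pulses for all graphs at once, up to an error that vanishes with the pulse width.

Let $r$ be the number of indices $n\ge0$ with $\alpha_n\ge0$, and let $m\ge r$. Given a period $T>0$, put $a_n=e^{\alpha_nT}$ and
$$P_+(q)=\prod_{n<r}(1-a_nq),\qquad P_-(q)=\prod_{r\le n<m}(1-a_nq),\qquad P=P_+P_-.$$
For $n<m$, define $\kappa_n$ by $\kappa_n^{-1}=a_n\prod_{j<m,\,j\ne n}(a_n-a_j)$. Partial fractions give
$$\sum_{n<m}\frac{\kappa_na_nq}{1-a_nq}=\frac{q^m}{P(q)}. \tag{5}$$
Let
$$S(q)=\sum_{n<r}a_n^m\prod_{j<r,\,j\ne n}\frac{1-a_jq}{1-a_j/a_n}.$$
Since $S(1/a_n)=a_n^m$ for $n<r$, there is a polynomial $X$ with
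$$P_+X+q^mS=1,\qquad X(0)=1. \tag{6}$$
We let $q$ act as the unit delay on sequences, which are zero for negative indices. For $0<h<T$, the controller is
$$\begin{aligned}
&Y_k=\int_0^1\sum_{n<m}\kappa_n\cos(n\pi x)\,e_1(x,kT)\,dx,\\
&X(q)v=-N\,S(q)P_-(q)\,Y,\\
&u_1(t)=-v_k/h\quad\text{for } t\in[kT,kT+h).
\end{aligned} \tag{7}$$
The input $u_1$ is zero at other times, and the other inputs are zero.

**Theorem 1.** *Suppose that $m\ge r$ and*
$$m(d-\alpha)>\alpha+2\sum_{n=1}^{r-1}\alpha_n. \tag{8}$$
*Then for every $N$ there are $T=O(\log N)$ and $h,C,\gamma>0$ such that (2), (7) satisfies*
$$\|e(t)\|\le Ce^{-\gamma t}\|e(0)\|\qquad\text{for all }L\in\mathbb G(N,d).$$
*For $\alpha<\pi^2$, the hypotheses reduce to $\alpha<md/(m+1)$. For any $\alpha<d$, they hold for all large $m$.*

*Proof.* Put $\varrho=e^{-dT}$, so that $a_0\varrho<1$ by (8). Write $Y=\bar Y+\delta$, where $\bar Y_k=\sum_n\kappa_n\bar E_n(kT)$. Variation of constants in (3), together with (1), gives
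$$|\delta_k|\le C(a_0\varrho)^k\|e(0)\|+\sum_{l\ge1}\omega_l|v_{k-l}|, \tag{9}$$
where
$$\omega_l=\max_{0\le\tau\le h}\Big|\sum_{n<m}\kappa_ne^{(\alpha_n-d)(lT-\tau)}\Big|\le C(a_0\varrho)^l.$$
The Taylor coefficients of (5) are nonnegative. Hence $\sum_l\omega_l\to\varrho^m/P(\varrho)$ as $h\to0$, by dominated convergence.

The averages do not depend on the graph:
$$\bar E_n((k+1)T)=a_n\bar E_n(kT)+\frac{a_nv_k}{Nh}\int_0^he^{-\alpha_n\tau}d\tau. \tag{10}$$
By (5), it follows that
$$NP(q)\bar Y=(q^m+\varepsilon_h(q))v+\iota. \tag{11}$$
Here $\varepsilon_h$ is a polynomial with $\varepsilon_h(0)=0$ and $\|\varepsilon_h\|_1\to0$ as $h\to0$. The sequence $\iota$ vanishes for $k\ge m$ and is bounded by $C\|e(0)\|$. Multiplying the recursion in (7) by $P_+$ and using (6) and (11), we obtain
$$v=-S(\varepsilon_hv+\iota)-NSP\delta.$$
With (9), this yields
$$|v_k|\le C(a_0\varrho)^k\|e(0)\|+\sum_{l\ge1}\omega_l'|v_{k-l}|, \tag{12}$$
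where $\omega_l'\ge0$ decays geometrically and, as $h\to0$,
$$\sum_l\omega'_l\ \longrightarrow\ \Gamma:=N\|S\|_1\|P\|_1\frac{\varrho^m}{P(\varrho)}. \tag{13}$$

Take $T$ so large that $a_0\varrho\le1/2$ and $e^{-\pi^2T}\le1/2$. In the $n$th term of $S$, the factor with index $j$ has norm at most $4a_j$ if $j>n$, and at most $4a_n\le4a_{j+1}$ if $j<n$. Therefore
$$\|S\|_1\le r4^{r-1}a_0^m\,a_1\cdots a_{r-1},\qquad \|P\|_1\le2^ma_0\cdots a_{r-1},\qquad P(\varrho)\ge2^{-m}.$$
Thus $\Gamma\le r4^{r+m}Ne^{-\gamma_0T}$, where $\gamma_0>0$ is the difference between the two sides of (8). Fix $T=O(\log N)$ with $\Gamma<1$, and then $h$ with $\sum_l\omega_l'<1$. For small $\gamma>0$ we still have $\sum_l\omega'_le^{\gamma lT}<1$. Induction in (12), followed by (9), bounds $v_k$ and $\delta_k$ by $Ce^{-\gamma kT}\|e(0)\|$.

It remains to bound the state. By (6) and (7),
$$P_-\bar Y=XP\bar Y-N^{-1}q^mXv-q^mSP_-\delta,$$
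so (11) gives the same bound for $P_-\bar Y$. Let $n<r$, and apply to $\bar Y$ the polynomial $\prod_{j<m,\,j\ne n}(1-a_jq)$, which is a multiple of $P_-$. By (10), the result for $k\ge m$ is
$$\kappa_n\prod_{j<m,\,j\ne n}(1-a_j/a_n)\,\bar E_n(kT)$$
plus a fixed finite combination of delayed values of $v$. Hence $\bar E_n$ decays exponentially at the sampling times, and by (3) also between them.

The remaining components are $\bar E_n$ for $n\ge r$ and $\Pi E_n$ for $n\ge0$. After decreasing $\gamma$, (1) and (3) bound them by
$$Ce^{-\gamma t}\big(|E_n(0)|+(1+n^2)^{-1}\|e(0)\|\big).$$
Summing the squares completes the proof, since no constant depends on $L$. ∎

**Remark 3.** The proof uses only $\mathbf 1_N^TL=0$ and (1). A known constant factor in (1) merely multiplies $\Gamma$. The result therefore extends to balanced directed graphs and intermittently disconnected graphs that satisfy such an estimate.

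## IV. Necessary conditions for synchronization

### A. A family of test networks

Let $\eta>0$, $\nu=d+\eta$ and $M\le N$. Let $\Pi_M$ be the orthogonal projector onto the zero-sum vectors supported on the first $M$ nodes, and set $L_0=d\Pi+\eta\Pi_M$. Let the columns of $[J\ \ Q]$ be orthonormal vectors in the range of $\Pi_M$, so that $L_0J=\nu J$ and $L_0Q=\nu Q$. For a continuous matrix $V(t)$, put
$$L(t)=L_0-\Delta(t),\qquad \Delta=QVJ^T+JV^TQ^T. \tag{14}$$
If all entries of $\Delta$ have modulus at most $\eta/M$, then $\eta\Pi_M-\Delta$ is a Laplacian, and so $L\in\mathbb G(N,d)$.

### B. Arbitrary causal controllers

**Theorem 2.** *Let $\alpha>md/(m+1)$. There is $N_0=N_0(\alpha,d,m,s)$ with the following property. For every $N\ge N_0$ and every $m$-mode controller satisfying Assumption 1, there are a continuous $L\in\mathbb G(N,d)$ and an initial error for which $\|e(t)\|$ is unbounded.*

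We will connect the controller to a fictitious plant in which the initial network average appears to keep changing. Lemma 1 tells us when a real network produces the same output. Lemma 2 shows that the controller's own actions make this possible.

Choose $\eta>0$ so small that
$$(m+1)\varkappa<\nu,\qquad\text{where }\varkappa=\max\{\nu+\eta-\alpha,\,0\}. \tag{15}$$
Let $M=2s+m+1$ and $K=(M/\eta)^2$. Let $J$ have the columns $(b_i-b_{s+i})/\sqrt2$, $i\le s$, and let $Q$ have $m$ columns supported on the nodes $2s+1,\dots,M$. Then (14) is admissible whenever $\|V(t)\|^2\le1/K$. The constants $c_0,c_1,c_2,D$ below do not depend on $N$ or on the controller.

Put $\mathbf E=[E_0\ \cdots\ E_{m-1}]$ and $A=\operatorname{diag}(\alpha_0,\dots,\alpha_{m-1})$. By (3), the matrices $\Xi=J^T\mathbf Ee^{(\nu I-A)t}$ and $R=Q^T\mathbf Ee^{(\nu I-A)t}$ obey
$$\dot\Xi=V^TR+wg^T,\qquad \dot R=V\Xi, \tag{16}$$
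where $w=-e^{(\nu-\alpha)t}u/\sqrt2$ and $g(t)=(e^{\mu_nt})_{0\le n<m}$.

The dynamics of the remaining part $(I-JJ^T-QQ^T)\mathbf E$ do not involve $V$. We give it the initial value $[\theta\mathbf 1_N\ 0\ \cdots\ 0]$, with $\theta\in\mathbb R$. Writing $H=[\mathbf 1_s\ 0\ \cdots\ 0]$, we get
$$y=\mathcal Tu+\theta e^{\alpha t}H+\tfrac1{\sqrt2}\,\Xi e^{(A-\nu I)t}, \tag{17}$$
where $\mathcal T$ is a causal convolution with a continuous kernel independent of $V$ and $\theta$. Moreover,
$$e^{-\alpha t}\bar E_0(t)=\theta+U(t),\qquad U(t)=\frac{\sqrt2}{N}\int_0^te^{-\nu\tau}\mathbf 1_s^Tw(\tau)\,d\tau. \tag{18}$$

Given a smooth function $\vartheta(t)$, the fictitious plant is
$$\begin{aligned}
&\dot{\hat\Xi}=Z+wg^T,\qquad K(\dot Z+Z)=\hat\Xi,\qquad \hat\Xi(0)=Z(0)=0,\\
&\hat y=\mathcal Tu+\vartheta(t)e^{\alpha t}H+\tfrac1{\sqrt2}\,\hat\Xi e^{(A-\nu I)t}.
\end{aligned} \tag{19}$$
Vectors $\ell\in\mathbb R^m$ are indexed from $0$.

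**Lemma 1.** *There is $c_0>0$ with the following property. Fix $u,\vartheta,\theta$, and let $p(t)=\sqrt2e^{\nu t}(\vartheta(t)-\theta)$. Suppose that*
$$\int_0^t(p^2+\dot p^2+\ddot p^2)\le c_0\Big(1+\int_0^t|Z\ell|^2\Big) \tag{20}$$
*for all $t\ge0$ and all $\ell$ with $\ell_0=1$. Then some admissible network (14), with an initial error satisfying $\bar E_0(0)=\theta$, responds to $u$ with the output $\hat y$.*

*Proof.* Define $\Xi=\hat\Xi+pH$ and $Z_*=Z+\dot pH$. Then (17) equals $\hat y$, and
$$\dot\Xi=Z_*+wg^T,\qquad \Xi=K(\dot Z_*+Z_*)+p_*H,$$
where $p_*=p-K(\dot p+\ddot p)$. We must find $R$ and $V$ with $V^TR=Z_*$, $\dot R=V\Xi$ and $\|V\|^2\le1/K$. Let
$$G(t)=KI+KZ_*(0)^TZ_*(0)+\int_0^t(Z_*^T\Xi+\Xi^TZ_*).$$
For every $\ell\in\mathbb R^m$, Young's inequality gives
$$\begin{aligned}
\ell^T(G-KZ_*^TZ_*)\ell&=K|\ell|^2+\int_0^t\big(2K|Z_*\ell|^2+2p_*\ell_0\mathbf 1_s^TZ_*\ell\big)\\
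&\ge K|\ell|^2+\frac K2\int_0^t|Z\ell|^2-s\ell_0^2\int_0^t\Big(K\dot p^2+\frac{p_*^2}K\Big).
\end{aligned}$$
By (20) and homogeneity, the subtracted term is at most $\frac K2\big(\ell_0^2+\int_0^t|Z\ell|^2\big)$ if $c_0$ is small. Hence $G\succeq KZ_*^TZ_*+\frac K2I$.

Let $R$ solve the linear equation $\dot R=RG^{-1}Z_*^T\Xi$ with $R(0)=G(0)^{1/2}$. Both $R^TR$ and $G$ solve
$$\dot{\mathcal X}=\mathcal XG^{-1}Z_*^T\Xi+\Xi^TZ_*G^{-1}\mathcal X,\qquad \mathcal X(0)=G(0),$$
so they coincide. The matrix $V=RG^{-1}Z_*^T$ then satisfies $\dot R=V\Xi$, $V^TR=Z_*$ and $V^TV=Z_*G^{-1}Z_*^T\preceq K^{-1}I$. The initial error is given by $\theta$, $\Xi(0)$ and $R(0)$, with $E_n(0)=0$ for $n\ge m$. ∎

Set $t_k=k(\log4)/\eta$, and extend $U$, $w$ and $Z$ by zero to $t<0$. Fix a smooth $\varphi\ge0$ with integral one and support in $(-t_1,0)$. For $k\ge0$, define
$$U_k=\int\varphi(t-t_k)U(t)\,dt,\qquad \beta_k=Ne^{(\nu+\eta)t_k}|U_{k+1}-U_k|,$$
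$$\rho_k=\Big(1+\inf_{\ell_0=1}\int_0^{t_k}e^{2\eta t}|Z\ell|^2dt\Big)^{1/2}.$$
Both $U_k$ and $\rho_k$ are determined by $u$ on $[0,t_k]$. The next lemma is a converse to the cancellation in Section III: a combination of $m$ modes cannot hide $m$ separate control actions.

**Lemma 2.** *There are $c_1>0$ and an integer $D\ge1$ such that $\rho_k\ge c_1\min_{l\in\mathcal I}\beta_l$ for every set $\mathcal I\subset\{0,\dots,k-1\}$ of $m$ indices that are at least $D$ apart.*

*Proof.* Fix $\ell$ with $\ell_0=1$, and let $g_\ell(t)=\sum_n\ell_ne^{\mu_nt}$. The convex piecewise affine function $\max_n(\log|\ell_n|+\mu_nt)$ is nonnegative and has at most $m-1$ corners. The slopes $\mu_n$ differ by at least $\pi^2$. So, at distance at least $\tau_0=\pi^{-2}\log(2m)$ from all corners, the largest term of $g_\ell$ has modulus at least one and at least $2m$ times that of each other term. At such points, $1/g_\ell$ and its first two derivatives are bounded in terms of $m$ only.

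For large $D$, the $m$ intervals $[t_{l-1}-\tau_0,t_{l+1}+\tau_0]$, $l\in\mathcal I$, are disjoint. Choose $l\in\mathcal I$ whose interval contains no corner. The function $\chi(t)=\int_{t-t_1}^t\varphi$ is smooth and supported in $(-t_1,t_1)$, and $U_{l+1}-U_l=\int\chi(t-t_l)\dot U\,dt$. By (19), $wg_\ell=(K\ddot Z+K\dot Z-Z)\ell$. Therefore
$$N(U_{l+1}-U_l)=\sqrt2\int\frac{\chi(t-t_l)e^{-\nu t}}{g_\ell(t)}\,\mathbf 1_s^T(K\ddot Z+K\dot Z-Z)\ell\,dt.$$
Integrating by parts twice and applying the Cauchy–Schwarz inequality, we get
$$\beta_l^2\le C\int_{t_{l-1}}^{t_{l+1}}e^{2\eta t}|Z\ell|^2dt,$$
with $C$ independent of $l,\ell,N,u$. Since $t_{l+1}\le t_k$, taking the infimum over $\ell$ proves the claim. ∎

*Proof of Theorem 2.* **Step 1: construction of a trajectory.** Let $\Lambda=e^{\nu t_1}$, so that $e^{(\nu+\eta)t_1}=4\Lambda$. We close the loop between the controller and (19), and define $\vartheta$ one interval at a time, starting from $\vartheta_0=0$. At time $t_k$, set
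$$\sigma_0=1,\qquad \sigma_k=\min\{\Lambda\sigma_{k-1},\rho_k\}\ \ (k\ge1),\qquad \epsilon_k=c_2e^{-(\nu+\eta)t_k}\sigma_k,$$
where $c_2>0$ is fixed below. Let $\vartheta_{k+1}=\vartheta_k\pm\epsilon_k$, taking the sign of $\vartheta_k+U_k$, or $+$ if this number is zero. On $[t_k,t_{k+1}]$, put
$$\vartheta(t)=\vartheta_k+(\vartheta_{k+1}-\vartheta_k)\int_{t_k}^t\varphi(\tau-t_{k+1})\,d\tau.$$
By causality and Assumption 1, the solution of the loop extends to $[0,t_{k+1}]$. This defines $u$ and a smooth $\vartheta$ on $[0,\infty)$.

The sequence $\rho_k$ is nondecreasing, hence so is $\sigma_k$. Also $\epsilon_{k+1}\le\epsilon_k/4$. Thus $\theta=\lim\vartheta_k$ exists, and $|\theta-\vartheta_{k+1}|\le\epsilon_k/3$. The choice of signs gives
$$|\theta+U_k|\ge2\epsilon_k/3. \tag{21}$$

On $[t_k,t_{k+1}]$ we have $p^2+\dot p^2+\ddot p^2\le Cc_2^2e^{-2\eta t_k}\rho_k^2$, with $C$ depending only on $\nu,\eta,\varphi$. For every $\ell$ with $\ell_0=1$, summing a geometric series gives
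$$\sum_{k\le j}e^{-2\eta t_k}\rho_k^2\le\frac{16}{15}\Big(1+\int_0^{t_j}|Z\ell|^2\Big).$$
So (20) holds on each $[t_j,t_{j+1}]$ if $c_2$ is small enough. By Lemma 1, $(u,\hat y)$ is the closed-loop trajectory of a network in $\mathbb G(N,d)$.

**Step 2: this trajectory is unbounded.** Choose $N_0\ge M$ with $c_1c_2N_0\ge2\Lambda^D$, and suppose that $e$ is bounded. By (18), $|\theta+U_k|\le Ce^{-\alpha t_k}$, where $C$ may now depend on the trajectory. With (21), this gives
$$\sigma_k+\beta_k\le Ce^{\varkappa t_k}. \tag{22}$$
It also gives $\theta+U_k=-\sum_{l\ge k}(U_{l+1}-U_l)$. By (21), for each $k$ there is therefore $l\ge k$ with $|U_{l+1}-U_l|\ge4^{k-l}\epsilon_k/2$. By the choice of $N_0$, this index satisfies
$$c_1\beta_l\ge\Lambda^{l-k+D}\sigma_k. \tag{23}$$

Call $k$ *tight* if $\sigma_k=\rho_k$. There are infinitely many tight indices. Otherwise $\sigma_k$ would grow like $\Lambda^k=e^{\nu t_k}$, contrary to (15) and (22).

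Start from the tight index $k_0=0$. Given $k_j$, choose $l_j\ge k_j$ satisfying (23) with $k=k_j$, and let $k_{j+1}$ be the first tight index not smaller than $l_j+D$. Since $\sigma$ is nondecreasing and is multiplied by $\Lambda$ at every index that is not tight,
$$\sigma_{k_{j+1}}\ge\Lambda^{k_{j+1}-l_j-D}\sigma_{k_j}. \tag{24}$$

For $j\ge m$, let $\Theta_j>0$ be the product of the $m$ largest numbers among $c_1\beta_{l_0},\dots,c_1\beta_{l_{j-1}}$. By Lemma 2, its smallest factor is at most $\rho_{k_j}=\sigma_{k_j}$. Replacing that factor by $c_1\beta_{l_j}$ and using (23), we obtain
$$\Theta_{j+1}\ge\Lambda^{l_j-k_j+D}\Theta_j. \tag{25}$$
By (24) and (25), the positive sequence $\Theta_j\sigma_{k_j}e^{-\nu t_{k_j}}$ is nondecreasing. By (22), it is at most $Ce^{((m+1)\varkappa-\nu)t_{k_j}}$, which tends to zero by (15). This is a contradiction. ∎

For fixed $s$, let $\alpha_m^\star(d)$ be the supremum of those $\alpha$ for which, for every $N$, some $m$-mode controller synchronizes $\mathbb G(N,d)$.

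**Corollary 1.** *For every $s$,*
$$\alpha_m^\star(d)=\frac m{m+1}\,d\qquad\text{whenever }\ \frac m{m+1}\,d\le\pi^2.$$
*For all $d>0$, one has $\alpha_1^\star(d)=\min\{d/2,\pi^2\}$ and $d/(m+1)\le d-\alpha_m^\star(d)\le C(d)/m$.*

*Proof.* Combine Theorems 1 and 2. For $m=1$, adding $e^{\alpha_1t}\cos(\pi x)\mathbf 1_N$ to a solution does not change $y$, so $\alpha<\pi^2$ is necessary. The last bound holds because, for $\alpha<d$, both $r$ and the right side of (8) are bounded in terms of $d$. ∎

**Remark 4.** The destabilizing networks satisfy $\|L(t)-d\Pi\|\le2\eta$, and only the edges among $2s+m+1$ nodes vary. At the cost of a larger $N_0$, they can thus be taken arbitrarily close to a fixed complete graph.

### C. Linear time-invariant controllers

We now allow arbitrary spatial averages of the $s$ measured profiles, and consider
$$\dot x_c=A_cx_c+\int_0^1B_c(x)B^Te\,dx,\qquad u=C_cx_c+\int_0^1D_c(x)B^Te\,dx. \tag{26}$$
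The state $x_c$ has any finite dimension, and the matrix kernels $B_c,D_c$ are square integrable.

**Theorem 3.** *There is a constant $c(d)$, depending only on $d$, with the following property. If all solutions $(e,x_c)$ of (2), (26) are bounded for every $L\in\mathbb G(N,d)$, then $\alpha\le c(d)\,s/N$.*

*Proof.* By Remark 1, $\alpha\le d$. We may therefore assume $N\ge6s$.

**Step 1: periodic test networks.** In (14), take $\eta=d$ and $M=6s$. Let $o=\mathbf 1_s/\sqrt s$. Choose orthonormal zero-sum vectors $f_1,\dots,f_4\in\mathbb R^6$ with $f_1=(1,-1,0,0,0,0)^T/\sqrt2$ and $f_2,f_3,f_4$ supported on the last four entries. For $\xi\in[0,1]$ and $\Omega>0$, set
$$J=\big(\sqrt\xi f_1+\sqrt{1-\xi}\,f_2\big)\otimes o,\qquad Q=[f_3\ f_4]\otimes o,\qquad V=\epsilon\begin{bmatrix}\cos\omega t\\ \sin\omega t\end{bmatrix},$$
where $\epsilon=d/6$ and $\omega^2=\Omega^2+\epsilon^2$. The entries of $\Delta$ have modulus at most $\epsilon/s=\eta/M$, so $L\in\mathbb G(N,d)$.

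Use coordinates that rotate with angular speed $\omega$ in the range of $Q$. This leaves $B$ unchanged and replaces $L(t)$ by a constant matrix $\tilde L$. It equals $L_0$ on the orthogonal complement of the range of $[J\ Q]$, and on that range it is represented by
$$\nu I+\begin{bmatrix}0&-\epsilon&0\\-\epsilon&0&-\omega\\0&\omega&0\end{bmatrix}.$$
This block has the eigenvalues $\nu$ and $\nu\pm i\Omega$. Computing its resolvent gives
$$B^T(zI+\tilde L)^{-1}B=\mathcal H(z)+\Big(\frac s{Nz}+\xi\,h_\Omega(z+\nu)\Big)oo^T.$$
Here $\mathcal H(z)=B^T\Pi(zI+L_0)^{-1}B$ is holomorphic for $\operatorname{Re}z>-d$, and
$$h_\Omega(z)=\frac{\epsilon^2}{2z(z^2+\Omega^2)}=\frac{\epsilon^2}2\int_0^\infty e^{-zt}\,\frac{1-\cos\Omega t}{\Omega^2}\,dt,\qquad \operatorname{Re}z>0. \tag{27}$$

**Step 2: a gain margin bound.** Write $B_c=\sum_nB_{c,n}\cos(n\pi x)$, and likewise for $D_c$. Define
$$\mathcal M(\zeta)=\begin{bmatrix}\zeta I-A_c&\sum_nB_{c,n}\mathcal H(\zeta-\alpha_n)\\-C_c&I+\sum_nD_{c,n}\mathcal H(\zeta-\alpha_n)\end{bmatrix},\qquad K_n(\zeta)=\begin{bmatrix}0\\o\end{bmatrix}^T\operatorname{adj}\mathcal M(\zeta)\begin{bmatrix}B_{c,n}o\\D_{c,n}o\end{bmatrix}.$$
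We work in the disc $|\zeta-\alpha|<a:=\min\{\alpha,\pi^2\}$. There the $K_n$ are holomorphic and locally bounded uniformly in $n$.

For $\zeta\ne\alpha$, look for a solution proportional to $e^{\zeta t}$ in the rotating coordinates. Its modes are $-((\zeta-\alpha_n)I+\tilde L)^{-1}Bu$, which are square summable. By the determinant formula for a rank-one update, a nonzero solution exists if $F(\zeta)+\xi F_\Omega(\zeta)=0$, where
$$F=\det\mathcal M+\frac sN\sum_n\frac{K_n}{\zeta-\alpha_n},\qquad F_\Omega=\sum_nK_n\,h_\Omega(\zeta-\alpha_n+\nu).$$
Since $\operatorname{Re}\zeta>0$, its real or imaginary part would be unbounded. So $F+\xi F_\Omega$ has no zero in the punctured disc, for any $\xi\in[0,1]$.

Next, $K_0(\alpha)\ne0$. Indeed, $K_0(\alpha)$ is, up to sign, the determinant of the system
$$\mathcal M(\alpha)\begin{bmatrix}\hat x\\\hat u\end{bmatrix}=\theta\begin{bmatrix}B_{c,0}o\\D_{c,0}o\end{bmatrix},\qquad o^T\hat u=0.$$
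A nonzero solution $(\hat x,\hat u,\theta)$ would give, for $L=L_0$, a nonzero trajectory proportional to $e^{\alpha t}$. It has $x_c=\hat xe^{\alpha t}$, $u=\hat ue^{\alpha t}$, $\bar E_0=\theta e^{\alpha t}/\sqrt s$, and $\bar E_n=0$ for $n\ge1$.

Thus $F$ has a simple pole at $\alpha$, with residue $sK_0(\alpha)/N$. The quotient $F_\Omega/F$ is holomorphic in the disc, vanishes at its center, and omits $(-\infty,-1]$. The map $z\mapsto4z/(1-z)^2$ sends the unit disc conformally onto the complement of this ray. By the Schwarz lemma, $|(F_\Omega/F)'(\alpha)|\le4/a$, that is,
$$|F_\Omega(\alpha)|\le\frac{4s}{Na}|K_0(\alpha)|\qquad\text{for all }\Omega>0. \tag{28}$$

**Step 3: isolating the zeroth mode.** Since $\sum_{n\ge1}1/\mu_n<\infty$, there is a function in $\mathbf L^2(0,1)$ that has integral one and is orthogonal to $e^{-\mu_nt}$ for every $n\ge1$ [17]. Convolving it with a smooth function of integral one supported in $(1,2)$ gives $\psi\in C_c^\infty(0,\infty)$ with the same two properties.

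By Fourier inversion, $(e^{\nu t}\psi)''=\int_0^\infty\phi(\Omega)\cos(\Omega t)\,d\Omega$ for an integrable $\phi$ that depends only on $d$. Integrating twice from $t=0$ gives
$$e^{\nu t}\psi(t)=\int_0^\infty\phi(\Omega)\frac{1-\cos\Omega t}{\Omega^2}\,d\Omega.$$
By (27), $\int_0^\infty\phi(\Omega)h_\Omega(\mu_n+\nu)\,d\Omega$ equals $\epsilon^2/2$ for $n=0$ and vanishes for $n\ge1$. Since $0\le h_\Omega(\mu_n+\nu)\le\epsilon^2(\mu_n+\nu)^{-3}$, we may integrate $F_\Omega(\alpha)$ term by term:
$$\int_0^\infty\phi(\Omega)F_\Omega(\alpha)\,d\Omega=\frac{\epsilon^2}2K_0(\alpha).$$
Now (28) yields $a\le8\epsilon^{-2}\|\phi\|_{\mathbf L^1}\,s/N$. The result follows from $\alpha\le\max\{1,d/\pi^2\}\,a$. ∎

**Remark 5.** By (4), the static law of [10] is optimal on $\mathbb G(N,d)$ among all controllers (26), up to a factor depending only on $d$.

## V. Numerical examples

Let $N=100$ and $s=1$. By the proof of Theorem 1, the controller (7) synchronizes $\mathbb G(N,d)$ for all small $h$ as soon as $\Gamma<1$ in (13).

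For $d=1$, the static law requires $\alpha<0.01$. Take $\alpha=0.1$ and $m=1$. The controller uses the same sensor as [10], and during the $k$th pulse it applies
$$u_1=\frac Nh\int_0^1e_1(x,kT)\,dx.$$
With $T=7$, we have $\Gamma=Na_0\varrho(1+a_0)/(1-a_0\varrho)\approx0.55$.

For $d=10$ and $\alpha=6$, Theorem 2 shows that this sensor is insufficient for large networks. Since $6<20/3$, two modes suffice for every $N$. The controller becomes
$$Y_k=\frac1{a_0-a_1}\int_0^1\Big(\frac1{a_0}-\frac{\cos\pi x}{a_1}\Big)e_1(x,kT)\,dx,\qquad v_k=-a_0v_{k-1}-Na_0^2(Y_k-a_1Y_{k-1}).$$
For $N=100$ and $T=2.5$, we have $\Gamma\approx0.67$. Here $a_0=e^{15}$, so the gains are very large. The theorems concern what is achievable with exact measurements, and they give no useful bound on transients or on sensitivity to noise.

## VI. Conclusion and future outlook

On unknown time-varying graphs with algebraic connectivity at least $d$, one boundary-controlled follower that knows $N$, $\alpha$ and $d$ can synchronize the network with the leader exactly when $\alpha<d$. Finite-dimensional LTI controllers reach only $\alpha$ of order $s/N$. With $m$ measured modes and fixed $s$, the threshold for large networks is $md/(m+1)$, provided this number is at most $\pi^2$.

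The borderline case $\alpha=md/(m+1)$ is not settled here. For $m\ge2$ and $md/(m+1)>\pi^2$, Corollary 1 gives only the order of the gap $d-\alpha_m^\star(d)$. The smallest possible overshoot and the effect of measurement noise also remain open.
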